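# Higher Teichmüller space as the positive part of the discrete non-commutative hungry Toda lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the positive part of the finite discrete hungry Toda lattice with real invertible $p\times p$ blocks. A state of the lattice is a local system on a punctured surface, and its holonomies around the punctures are conserved up to conjugacy. Consider the states for which these holonomies have real spectrum. Up to conjugation and an overall sign, exactly one connected component of this set is free of breakdowns of the generalized block qd-algorithm. Modulo conjugation and positive rescaling of the blocks, it is the Fock–Goncharov higher Teichmüller space of the surface. On this component the block Hessenberg matrix has simple positive spectrum, and the algorithm always converges and has a subtraction-free form. Moreover, the lattice is globally conjugate there to a root of a product of Dehn twists, acting on an explicit open subset of the same space.

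## 1. Introduction

The Toda lattice and eigenvalue computation have been studied together since the work of Moser [15] and Symes [19]. In discrete time the lattice is Rutishauser's qd-algorithm. Its hungry extension arose from box-ball systems [20], and Fukuda et al. turned it into an eigenvalue algorithm for totally nonnegative Hessenberg matrices [4]. These algorithms are reliable because of positivity. For positive initial data no division by zero occurs, the eigenvalues are positive and simple, the iteration converges, and subtractions can be avoided [2, 4, 12].

A qd-algorithm with matrix entries was given by Wynn [22], and Draux and Sadik proved its convergence for symmetric positive definite block tridiagonal matrices [1]. Recently Wang, Li, Lu and Sun [21] derived a discrete non-commutative hungry Toda lattice from matrix-valued bi-orthogonal polynomials. It gives a generalized block qd-algorithm for non-symmetric block Hessenberg matrices. Their convergence theorems assume conditions on the unknown eigenvalues and eigenvectors, and take the existence of the iterates for granted. What is missing is a counterpart of the condition $q,e>0$. Total positivity of each block is not enough (Example 5.2).

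This paper finds that counterpart for real blocks. The states of the lattice are the representations in $\mathrm{GL}_p(\mathbb R)$ of the fundamental group of a punctured surface $\Sigma$. Let $\mathcal X$ be the set of states whose holonomies around the punctures have real spectrum. Let $\mathcal P$ be the set of states whose blocks have positive traces and whose projectivization is positive in the sense of Fock and Goncharov [3]. For $p=1$, the components of $\mathcal X$ are the orthants and $\mathcal P$ is the positive orthant. For every block size, every number $n\ge2$ of sites and every integer $\theta\geq 1$, we prove the following.

1. Up to conjugation, $\mathcal P$ is one connected component of $\mathcal X$. On it the lattice is defined for all times, is subtraction-free in suitable weights, and has simple positive spectrum (Theorems 3.5, 3.6 and 4.1).
2. Every component of $\mathcal X$ outside $\pm\mathcal P$ contains a state at which the algorithm breaks down, and a state with two eigenvalues of equal modulus (Theorem 4.3).
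3. On $\mathcal P$ the algorithm always converges. One homeomorphism from $\mathcal P$ onto an explicit open subset of $\mathcal P$ turns $\theta$ steps of the lattice into a product of Dehn twists (Theorem 4.4).

Several ingredients come from earlier work. The surface is a conjugate surface in the sense of Goncharov and Kenyon [8], and non-commutative local systems on such surfaces appear in [9, 16]. The replacement of a rank $p$ local system by a scalar network is due to Fock and Goncharov [3]. Closest to Section 3 is the work of Kenyon and Ovenhouse [10, 11], who use this replacement to construct positive higher-rank dimer models and to relate character varieties to dimer systems on a torus. For boundary holonomies with simple real spectrum, the persistence of positivity under deformation is known [3, 13]. We give an elementary proof for $\Sigma$ that allows repeated eigenvalues. Total positivity was linked to completeness of scalar Toda flows in [5], and Dehn twists are related to the quantum Coxeter–Toda chain in [18]. To our knowledge, the identification of the positive part of the block lattice, its uniqueness and the global conjugacy are new.

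Section 2 reviews the lattice and positive representations. Section 3 constructs the surface and the positive states. Section 4 treats the algorithm. Examples are given in Section 5 and concluding remarks in Section 6.

## 2. A brief review of the lattice and of positive representations

### 2.1. The finite non-commutative hungry Toda lattice

Fix integers $n\ge2$, $\theta\ge1$ and $p\ge1$, and put $N=np$ and $r=n+\theta(n-1)$. For an $N\times N$ matrix $M$, we write $M[m,m']$ for its $p\times p$ blocks, $\operatorname{dg}M$ for its block diagonal part, and $M_{kl}$ for its scalar entries.

The finite hungry Toda-II lattice of [21] is
$$
q_m^{(\alpha+1)}+e_{m-1}^{(\alpha+\theta)}=q_m^{(\alpha)}+e_m^{(\alpha)},\qquad
e_m^{(\alpha+\theta)}q_m^{(\alpha+1)}=q_{m+1}^{(\alpha)}e_m^{(\alpha)},
$$
with $e_0^{(\alpha)}=e_n^{(\alpha)}=0$. A *state* is a tuple
$$
x=\big(q_1,\dots,q_n;\ e_m^{(i)},\ 1\le m<n,\ 0\le i<\theta\big)\in \mathrm{GL}_p(\mathbb R)^r .
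$$
Let $L_i$ be block unit lower bidiagonal with $L_i[m+1,m]=e^{(i)}_m$. Let $R$ be block upper bidiagonal with $R[m,m]=q_m$ and $R[m,m+1]=I$. The matrix whose eigenvalues are sought is
$$
J=L_0L_1\cdots L_{\theta-1}R .
$$

One step $T$ of the *generalized block qd-algorithm* solves $RL_0=L'R'$ and returns $(L_1,\dots,L_{\theta-1},L',R')$. The algorithm *breaks down* if some $q_m^{(\alpha)}$ with $\alpha\ge1$ is singular. Since $\theta$ steps form one block LR step, in the absence of breakdown we have
$$
J^t[1,1]=q_1^{((t-1)\theta)}\cdots q_1^{(\theta)}q_1^{(0)},\qquad t\ge1. \tag{2.1}
$$

### 2.2. Positive representations

Let $F^+$ and $F^-$ be the complete flags in $\mathbb R^p$ fixed by the upper and the lower triangular matrices respectively. Put $y_k(t)=I+tE_{k+1,k}$. Let $\mathcal U^-$ be the set of products $y_{k_1}(t_1)y_{k_2}(t_2)\cdots$ with all $t_j>0$, taken along a reduced word of the longest permutation of $p$ letters. Let $\mathcal U^+$ be its transpose. By Lusztig [14], these are semigroups that do not depend on the word, and
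$$
\mathcal F_{>0}:=\mathcal U^-F^+=\mathcal U^+F^-,\qquad
\mathcal F_{<0}:=(\mathcal U^-)^{-1}F^+=(\mathcal U^+)^{-1}F^- . \tag{2.2}
$$
A quadruple of flags is *positive* if a linear map takes it into $\{F^+\}\times\mathcal F_{>0}\times\{F^-\}\times\mathcal F_{<0}$. This notion is invariant under dihedral permutations.

Let $\Sigma$ be an oriented punctured surface with an ideal triangulation. A *framing* of a $\mathrm{PGL}_p(\mathbb R)$-local system is a choice of an invariant flag at each puncture. It is *positive* if, for each edge, the flags at the four corners of the two adjacent triangles form a positive quadruple.

Fock and Goncharov [3] proved that this does not depend on the triangulation. They also proved that positive framed local systems are parametrized by an orthant, with holonomies depending continuously on the parameters. A representation is *positive* if it has a positive framing. The conjugacy classes of positive representations form the *higher Teichmüller space* $\mathcal T_p(\Sigma)$, which contains the Hitchin representations of [13].

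The facts (A1)–(A3) on totally nonnegative (TN) matrices used below are listed in the Appendix.

## 3. The surface of the lattice and its positive states

### 3.1. Chains and boundary matrices

A *chain* is a tuple $(M_0,\dots,M_\theta)$ of block bidiagonal matrices, lower for $i<\theta$ and upper for $i=\theta$, in which all blocks on the two diagonals are invertible. The index $i$ is read modulo $\theta+1$. A *gauge transformation* is $M_i\mapsto G_i^{-1}M_iG_{i+1}$ with invertible block diagonal $G_i$.

A state is the chain $(L_0,\dots,L_{\theta-1},R)$. Every chain is gauge equivalent to a state, because the identity blocks required of a state determine all $G_i$ successively from $G_0[1,1]$. The choice $G_0[1,1]=I$ gives a state $\mathrm{nf}(M)$ that depends rationally and continuously on $M$. Other choices conjugate all its blocks simultaneously.

To each factor $M$ of a chain we attach two block monomial matrices.

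- If $M$ is lower, then $S^-(M)=\operatorname{dg}M$. The matrix $S^+(M)$ has the subdiagonal blocks of $M$, and the block $(M^{-1}[n,1])^{-1}$ in position $[1,n]$.
- If $M$ is upper, then $S^+(M)=\operatorname{dg}M$. The matrix $S^-(M)$ has the superdiagonal blocks of $M$, and the block $(M^{-1}[1,n])^{-1}$ in position $[n,1]$.

The corner blocks are invertible. For example, in the lower case
$$
M^{-1}[n,1]=(-1)^{n-1}M[n,n]^{-1}M[n,n-1]\cdots M[2,2]^{-1}M[2,1]M[1,1]^{-1}. \tag{3.1}
$$

Put $S^\pm=S^\pm(M_0)\cdots S^\pm(M_\theta)$ and $\kappa=\gcd(n,\theta)$. The matrices $S^-$ and $S^+$ shift the block index by $-1$ and by $\theta$ modulo $n$.

**Definition 3.1.** The *boundary matrices* of a chain are the diagonal blocks of $(S^-)^n$ and $(S^+)^{n/\kappa}$. The set of states whose boundary matrices have real spectrum is denoted by $\mathcal X$.

Blocks on the same cycle of the shift are conjugate, so only $1+\kappa$ matrices of order $p$ are involved. For a state, one of them is $(-1)^{n-1}q_n\cdots q_1$.

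**Lemma 3.2.** *Let $M$ and $M'$ be factors of the same type. If $M'=U^{-1}MU'$ with $U,U'$ block upper triangular, then*
$$
S^+(M')=(\operatorname{dg}U)^{-1}S^+(M)\operatorname{dg}U' .
$$
*The same holds for $S^-$ with block lower triangular matrices. In particular, gauge transformations and $T$ preserve the boundary matrices up to conjugacy and order.*

*Proof.* Each of the following transforms by the diagonal blocks of $U$ and $U'$ alone: the diagonal blocks of an upper factor, the subdiagonal blocks of a lower factor, and the block $[n,1]$ of an inverse. This proves the formula, and transposition gives the one for $S^-$. Applying them to $L'=RL_0R'^{-1}$ and $R'=L'^{-1}RL_0$ gives $S^\pm(L')S^\pm(R')=S^\pm(R)S^\pm(L_0)$. Thus $T$ conjugates $S^\pm$ by $S^\pm(L_0)$. ∎

### 3.2. The surface

Take oriented $2n$-gons $\Pi_0,\dots,\Pi_\theta$. Label the sides in cyclic order by
$$
\mathsf l_1,\mathsf r_1,\dots,\mathsf l_n,\mathsf r_n\quad(i<\theta),\qquad
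\mathsf r_1,\mathsf l_1,\dots,\mathsf r_n,\mathsf l_n\quad(i=\theta).
$$
Mark the corners alternately, so that each side $\mathsf l_m$ runs from $+$ to $-$. Glue $\mathsf r_m$ of $\Pi_{i-1}$ to $\mathsf l_m$ of $\Pi_i$, matching the marks, and call the resulting arc $(i,m)$. Removing the vertices gives an oriented surface $\Sigma$.

A chain defines a local system on $\Sigma$. Place $\mathbb R^p$ on each arc, and let each nonzero block $M_i[m,m']$ be the transport from $\mathsf r_{m'}$ to $\mathsf l_m$ inside $\Pi_i$. These $2n-1$ transports form a tree on the sides of $\Pi_i$, so gauge classes of chains are exactly the local systems. The identity blocks of a state form a spanning tree of the whole graph. Hence $q_m$ and $e_m^{(i)}$ are the images of $r$ free generators of $\pi_1(\Sigma)$.

By (3.1), the nonzero blocks of $S^\pm(M_i)$ are, up to sign, the transports around the corners marked $\pm$. Thus the boundary matrices are, up to sign, the holonomies around the punctures. The surface has $1+\kappa$ punctures and Euler characteristic $-(n-1)(\theta+1)$. A framing amounts to two flags on every arc, one carried along by the blocks of the $S^+(M_i)$ and the other by those of the $S^-(M_i)$.

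### 3.3. Network chains

For nonzero numbers $w_{j,k}$, with $1\le j\le p$ and $j\le k<j+N-p$, define matrices of order $N$ by
$$
Y(w)=Y_p\cdots Y_1,\qquad
Y_j=y_j(w_{j,j})\,y_{j+1}(w_{j,j+1})\cdots=I+\sum_k w_{j,k}E_{k+1,k}.
$$
We call $k$ the *position* of the weight $w_{j,k}$. Every position $1,\dots,N-1$ occurs.

Call $M$ a *staircase* if it is unit lower triangular with $p$ subdiagonals, has no zero on the last of them, and has $M^{-1}[n,1]$ upper triangular. A staircase is a lower factor whose $S^+$-blocks are upper triangular and whose $S^-$-blocks are lower triangular.

**Lemma 3.3.** *Over $\mathbb R$ or $\mathbb C$, each $Y(w)$ is a staircase. There is a real rational map $M\mapsto w(M)$, regular at each $Y(w)$ and returning $w$ there, such that $M=Y(w(M))$ for all staircases $M$ near $Y(w)$.*

*Proof.* The last subdiagonal has the entries
$$
Y(w)_{k+p,k}=\prod_{j=1}^p w_{j,k+j-1}. \tag{3.2}
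$$
The unit row vector with index $N-p+a$ is fixed by $Y_j^{-1}$ for $j<a$. The matrices $Y_j^{-1}$ with $j\ge a$ preserve the row vectors supported on $\{a,\dots,N\}$. Hence $Y(w)^{-1}[n,1]$ is upper triangular.

Define $w(M)$ by elimination in stages $j=p,\dots,1$. In stage $j$, for $k=j,\dots,j+N-p-1$, subtract from row $k+1$ the multiple $w_{j,k}(M)$ of the current row $k$ that annihilates the entry $(k+1,k+1-j)$. For $M=Y(w)$, this stage removes $Y_j$. Its pivots are entries on the last subdiagonal of $Y_{j-1}\cdots Y_1$, and they are products of weights. So the map is regular at $Y(w)$.

For a nearby staircase, stage $j$ clears the $j$-th subdiagonal in the first $N-p$ columns and creates nothing below it. Thus $M=Y(w(M))\operatorname{diag}(I,\dots,I,z)$ with $z$ unit lower triangular. Comparing the blocks $[n,1]$ of the inverses shows that $z$ is also upper triangular. Hence $z=I$. ∎

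A *network chain* is a chain of the form
$$
M_i=Y(w^i)\quad(i<\theta),\qquad M_\theta=D\,Y(w^\theta)^\top,\qquad D=\operatorname{diag}(d_1,\dots,d_N).
$$
The entries of $w^0,\dots,w^{\theta-1}$ are its *lower weights*, and those of $w^\theta$ its *upper weights*. The flags $F^\pm$ on every arc frame it, so a real network chain gives a state in $\mathcal X$. Conjugating all factors by one diagonal matrix multiplies the lower weights at position $k$ by an arbitrary $t_k\neq0$ and the upper ones by $1/t_k$.

A network chain is *positive* if all weights and all $d_k$ are positive. From now on, **$\mathcal P$ denotes the set of states gauge equivalent to a positive network chain.** Theorem 3.6 shows that this agrees with the description in the Introduction.

Since $y_k$ and $y_h$ commute for $|k-h|\ge2$, we can regroup
$$
Y(w)=\Xi_1\cdots\Xi_{n-1},
$$
where $\Xi_m$ collects the factors with $(m-1)p\le k-j<mp$. The matrix $\Xi_m$ acts only on the blocks $m$ and $m+1$, where it is a matrix $Y$ for $n=2$. For positive weights it therefore has the form
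$$
\begin{pmatrix}A&0\\ C&B\end{pmatrix},\qquad A,B\in\mathcal U^-,\qquad C,\ B^{-1}CA^{-1}\text{ upper triangular},\qquad C_{aa}>0. \tag{3.3}
$$
Indeed, $A$ and $B$ are products along the reduced words $(p-1)(p-2,p-1)\cdots(1,\dots,p-1)$ and $(1,\dots,p-1)\cdots(1,2)(1)$. In particular, each diagonal block of $Y(w)$ lies in $\mathcal U^-$ and has a positive first column.

**Lemma 3.4.** *Let $x\in\mathcal P$.*

1. *Every $q_m$ and $e_m^{(i)}$ has positive spectrum.*
2. *Every eigenvalue of a boundary matrix has geometric multiplicity one.*
3. *The blocks of $x$ have no common invariant subspace other than $0$ and $\mathbb R^p$.*

*Proof.* We work with a positive network chain of $x$. Its factors, and hence their blocks, are TN.

(1) Each $q_m$ and $e^{(i)}_m$ is conjugate to a product of one invertible block from each factor. Apply (A1).

(2) By (A1), $\pm(Y(w)^{-1}[n,1])^{-1}$ is TN. So a boundary matrix $K$ coming from $S^+$ is, after a change of sign, a product of invertible upper triangular TN matrices. One of them is a diagonal block of $M_\theta$, so the first row of $K$ is positive.

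An eigenspace of dimension at least two contains a vector $v\ne0$ with $v_1=0$. Let $v_a$ be its first nonzero entry, and assume $v_a>0$. Obtain $v'$ by decreasing $v_a$ slightly. Then $\operatorname{var}(v')=\operatorname{var}(v)$. The vector $Kv'$ has a negative first entry, and it has the sign of $v$ wherever $v$ is nonzero. Hence $\operatorname{var}(Kv')>\operatorname{var}(v')$, contrary to (A2). For $S^-$, transpose.

(3) An invariant subspace gives proper nonzero subspaces $V_{i,m}$ on the arcs, mapped onto one another by the blocks. Let $s$ be the least number of sign changes of a nonzero vector in any of them. The blocks lead from every arc to every other, so by (A2) the value $s$ is attained on every arc.

Apply the first block column of $M_0$ to a minimizer in $V_{1,1}$. The result has two nonzero blocks, each with at least $s$ sign changes. Thus $2s\le s$, and $s=0$. So $V_{0,1}$ contains a nonzero nonnegative vector. The same argument for the transposed blocks, with the first block row of $M_\theta$, shows that $V_{0,1}^\perp$ contains one too.

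The matrix $M_0[1,1]\cdots M_\theta[1,1]$ has positive entries and preserves $V_{0,1}$. Hence $V_{0,1}$ contains a strictly positive vector, which contradicts orthogonality. ∎

### 3.4. Rigidity and identification of the positive states

**Theorem 3.5.** *The set $\mathcal P$ is open and closed in $\mathcal X$. It consists of one connected component of $\mathcal X$ and its conjugates.*

*Proof. Closedness.* Let $x_s\in\mathcal P$ converge to a state $x$, and choose positive network chains $M^s$ for the $x_s$. In such a chain, the product $J=M_0\cdots M_\theta$ satisfies
$$
J_{kk}\ge d_k,\qquad J_{k+1,k+1}\ge l\,d_k\,u,\qquad \det J=d_1\cdots d_N,
$$
where $l$ and $u$ are any lower and upper weights at position $k$. The trace and determinant of $J$ converge, the latter to a nonzero limit. So the $d_k$ are bounded above and away from zero, and the products $lu$ are bounded.

Conjugate by a positive diagonal matrix so that the largest upper weight at each position is $1$. Then all weights are bounded. By (3.2),
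$$
\prod_m\det e_m^{(i)}=d_1\cdots d_{N-p}\prod_{j,k}w^i_{j,k}\,w^\theta_{j,k}.
$$
The left side has a nonzero limit, so the weights are also bounded away from zero. Along a subsequence, $M^s$ tends to a positive network chain $M$.

Write $x_sg_s=g_s\,\mathrm{nf}(M^s)$ with $\|g_s\|=1$, and pass to a limit $g\neq 0$. The kernel of $g$ is invariant under $\mathrm{nf}(M)$, so $g$ is invertible by Lemma 3.4(3). Hence $x\in\mathcal P$.

*Openness.* Let chains $M^s$ with real boundary spectra tend to a positive network chain $M$. For each puncture, order the eigenvalues of a boundary matrix of $M^s$ so that they converge to the eigenvalues $\mu_1,\dots,\mu_p$ of the limit $K$, listed along its standard flag. Choose a real invariant flag with this ordering.

Any limit of these flags is $K$-invariant, and its $a$-dimensional member lies in $\ker\prod_{j\le a}(K-\mu_j)$. By Lemma 3.4(2), this kernel has dimension $a$. Hence the flags converge to the standard one.

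We obtain framings of $M^s$ that converge to $(F^+,F^-)$ on every arc. A gauge transformation tending to the identity makes them standard. A further diagonal one gives the lower factors unit diagonal. The lower factors are now staircases, and the upper factor is a diagonal matrix times a transposed staircase. By Lemma 3.3, this is a network chain whose parameters converge to those of $M$. It is therefore positive for large $s$.

Finally, $\mathcal P$ consists of the conjugates of the image of an orthant under $\mathrm{nf}$, and this image is connected. ∎

**Theorem 3.6.** *A state belongs to $\mathcal P$ if and only if all $q_m$ and $e_m^{(i)}$ have positive trace and the associated representation $\pi_1(\Sigma)\to\mathrm{PGL}_p(\mathbb R)$ is positive. Thus $\mathcal P$, modulo conjugation and multiplication of the blocks by positive numbers, is $\mathcal T_p(\Sigma)$.*

*Proof.* Take a positive network chain with its standard framing. Cut each $\Pi_i$ into $n-1$ quadrilaterals according to the factors $\Xi_m$. Each is a copy of the polygon for $n=2$, and we name its sides $\mathsf l_1,\mathsf r_1,\mathsf l_2,\mathsf r_2$. Cut it by the diagonal that separates $\mathsf l_1,\mathsf r_1$ from $\mathsf l_2,\mathsf r_2$. This triangulates $\Sigma$.

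Consider first the diagonal of a quadrilateral with matrix (3.3). In the fibre over $\mathsf r_1$, the four flags in cyclic order are
$$
(F^+,\ F^-,\ A^{-1}F^+,\ C^{-1}F^-).
$$
By (2.2), $A^{-1}F^+=u^{-1}F^-$ and $BF^+=vF^-$ with $u,v\in\mathcal U^+$. Since $CA^{-1}F^+=BF^+$, the upper triangular matrix $h=v^{-1}Cu^{-1}$ fixes $F^-$. So $h$ is the diagonal part of $C$, which is positive. Applying $u$ turns the quadruple into
$$
(F^+,\ uF^-,\ F^-,\ h^{-1}v^{-1}F^-),
$$
which is positive. The quadrilaterals of $\Pi_\theta$ reduce to this case when the order of the basis is reversed. The factor $D$ only rescales basis vectors by positive numbers.

Every other edge is a side $\mathsf l$ of one quadrilateral and a side $\mathsf r$ of another, and its ends carry $F^\pm$. In the first quadrilateral the third flag is $AF^+$, $BF^+$, $A^\top F^-$ or $B^\top F^-$, so it lies in $\mathcal F_{>0}$. In the second it has the same form with the inverse matrix, so it lies in $\mathcal F_{<0}$. Hence the representation is positive. The traces are positive by Lemma 3.4(1).

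Conversely, by Section 2.2, any positive representation is joined by a path of positive representations to one coming from $\mathcal P$. Since $\pi_1(\Sigma)$ is free, the path lifts to a path of states starting in $\mathcal P$. It stays in $\mathcal X$, because the boundary holonomies preserve real flags. By Theorem 3.5 it ends in $\mathcal P$. Any other lift with positive traces differs from this endpoint by positive scalars, so it is joined to the endpoint within $\mathcal X$. ∎

**Remark 3.7.** For $p=2$, positivity is decided by one integer. Suppose that the blocks have positive determinant and trace, and that each boundary matrix has two distinct real eigenvalues. Then $x\in\mathcal P$ exactly when the representation is the holonomy of a hyperbolic structure with geodesic boundary. By Goldman's theorem [7], this means that its relative Euler number is $\pm(n-1)(\theta+1)$.

## 4. The generalized block qd-algorithm on the components of $\mathcal X$

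### 4.1. Subtraction-free evolution

Write $J_i=M_i\cdots M_\theta M_0\cdots M_{i-1}$, so that $J_0=J$ and $J_iM_i=M_iJ_{i+1}$. The weights make the classical scalar theory available.

**Theorem 4.1.** *The map $T$ is a bijection of $\mathcal P$. In the weights, one step takes $O(np^3)$ additions, multiplications and divisions of positive numbers. For $x\in\mathcal P$, the eigenvalues of $J$ satisfy $\lambda_1>\dots>\lambda_N>0$. The ordered eigenvector matrix of each $J_i$, and its inverse, have block LU factorizations.*

*Proof.* Consider a scalar upper bidiagonal matrix with diagonal $a_k>0$ and superdiagonal $u_k\ge0$, multiplied on the right by a unit lower bidiagonal matrix with subdiagonal $l_k\ge0$. The differential qd-transformation [2] exchanges the two factors. It keeps $u_k$ and sets
$$
\delta_1=a_1,\quad a_k'=\delta_k+u_kl_k,\quad l_k'=\frac{a_{k+1}l_k}{a_k'},\quad \delta_{k+1}=\frac{a_{k+1}\delta_k}{a_k'},\quad a'_N=\delta_N.
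$$
This preserves positivity and the positions of the zeros.

After $p^2$ exchanges we have $M_\theta M_0=M'M''$, where $(M_1,\dots,M_{\theta-1},M',M'')$ is a positive network chain. A gauge transformation turns this identity into $RL_0=L'R'$. So $Tx$ is defined and lies in $\mathcal P$. The same formulas with the indices reversed perform the opposite exchange and give $T^{-1}$.

In a positive network chain, each $J_i$ is invertible and TN, with positive first sub- and superdiagonal. The remaining assertions follow from (A3), and they are gauge invariant. ∎

### 4.2. Breakdown on every other component

**Lemma 4.2.** *Every connected component of $\mathcal X$ has nonempty interior in $\mathrm{GL}_p(\mathbb R)^r$ and contains a state gauge equivalent to a real network chain.*

*Proof.* Give $x\in\mathcal X$ a real framing. On each arc $(0,m)$, choose a basis in which both flags are coordinate flags. Let $H$ be positive and diagonal in these bases, and replace $M_\theta$ by $M_\theta H$. The framing survives. The $p$ eigenvalues of each boundary matrix are multiplied by products over disjoint nonempty sets of entries of $H$. So the component contains states with simple real boundary spectra, and these form an open set.

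The openness argument of Theorem 3.5 works over $\mathbb C$, where invariant flags always exist. Hence the set of complex states gauge equivalent to complex network chains has nonempty interior. It is constructible, so it contains a nonempty Zariski open set. Our component therefore contains such a state with simple real boundary spectra.

The framing that this state inherits from the network chain is real, since all invariant flags of its boundary matrices are real. The coordinate lines on each arc are intersections of members of the two flags, so they are real too. Choose real vectors on them that give the lower factors unit diagonal. The resulting real chain is a diagonal conjugate of the complex network chain, so it is itself a network chain. Its weights are real by Lemma 3.3. ∎

**Theorem 4.3.** *For a connected component $\mathcal C$ of $\mathcal X$, the following are equivalent.*

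- (a) *$\mathcal C\subset\mathcal P$ or $\mathcal C\subset-\mathcal P$.*
- (b) *The generalized block qd-algorithm does not break down for any state in $\mathcal C$.*
- (c) *For every state in $\mathcal C$, the $N$ eigenvalues of $J$ have distinct moduli.*

*Proof.* We have $T(-x)=-T(x)$, and $x\mapsto-x$ is gauge equivalent to $M_\theta\mapsto-M_\theta$. Thus Theorem 4.1 shows that (a) implies (b) and (c).

For the converses, take the real network chain given by Lemma 4.2. Let $O$ be the orthant of all parameters with the same signs. It is connected, so all its chains are gauge equivalent to states in $\mathcal C$. It suffices to prove:

$(*)$ *All $d_k$ have the same sign, and $lu>0$ whenever $l$ and $u$ are a lower and an upper weight at the same position.*

Indeed, conjugation by a diagonal sign matrix, and possibly the change $D\mapsto-D$, then makes the chain positive. Theorem 3.5 gives (a).

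*(c) implies $(*)$.* On $O$ the spectrum is real, and the eigenvalue of largest modulus has constant sign. Taking $|d_k|$ dominant and the weights small shows that every $d_k$ has this sign.

Suppose that $lu<0$ at position $k$. Take $d_k=d_{k+1}$ and $lu=-2$, and let the other weights tend to zero. The limit of $J$ has a $2\times2$ direct summand with trace zero and positive determinant. So $J$ has non-real eigenvalues somewhere on $O$, a contradiction.

*(b) implies $(*)$.* By (2.1), the function
$$
\tau_t=\frac{\det\big(J^t[1,1]\big)}{(d_1\cdots d_p)^t}
$$
has no zero on $O$. It tends to $1$ as the weights tend to zero. Hence $\tau_t\ge0$ on $O$, and this remains true when some weights are set to zero. We may assume $d_p>0$.

We first treat the positions $k\ge p$ by induction. Suppose that $d_p,\dots,d_k$ are positive and that, after a sign conjugation, so are all weights at positions $p,\dots,k-1$. At each position $h=p,\dots,k$, keep an arbitrary lower weight $l_h$ and an arbitrary upper weight $u_h$. Set all other weights to zero. Then $\tau_t=(J^t)_{pp}/d_p^t$.

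The entry $(J^t)_{pp}$ is a weighted sum over walks from $p$ to $p$ on $\{p,\dots,k+1\}$ lasting $t$ periods. In each period a walk may first decrease its index, with weight $l_h$ for a move $h+1\to h$. It then collects the entry of $D$ at its current index. Finally it may increase its index, with weight $u_h$ for a move $h\to h+1$.

Let $t$ be minimal such that some closed walk uses $u_k$. Such a walk uses $u_k$ only once, since otherwise the part between two uses could be deleted. It therefore uses $l_k$ once. It does not collect $d_{k+1}$, since it would then spend a whole period at $k+1$, and this period could be deleted. Thus
$$
(J^t)_{pp}=a+b\,l_ku_k,\qquad b>0,
$$
where $a$ and $b$ do not depend on $l_k$ or $u_k$. Since $|u_k|$ is arbitrary, $l_ku_k>0$.

Next let $t$ be minimal such that some closed walk collects $d_{k+1}$. Such a walk does so only once. Thus $(J^t)_{pp}=a'+b'd_{k+1}$, where $b'>0$ and $a',b'$ do not depend on $d_{k+1}$. Hence $d_{k+1}>0$, which completes the induction.

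For $k<p$, keep one lower and one upper weight at each of the positions $k,\dots,p$. The leading submatrix $J'$ of order $p+1$ is then a direct summand of $J$, and Cramer's rule gives
$$
\tau_t=d_{p+1}^{\,t}\,(J'^{-t})_{p+1,p+1}.
$$
Conjugate $J'^{-1}$ by $\operatorname{diag}(1,-1,1,\dots)$ and reverse the order of the indices. The result is a product of lower elementary matrices with weights $u_h$, a diagonal matrix with entries $1/d_h$, and upper elementary matrices with weights $l_h$. Since $d_{p+1}>0$, the same induction applies to the positions $p,p-1,\dots,1$. This proves $(*)$. ∎

### 4.3. Global linearization and convergence

Define a bijection of the set of states by
$$
\Phi(q;e^{(0)},\dots,e^{(\theta-1)})=(q;e^{(1)},\dots,e^{(\theta-1)},e'),\qquad e'_m=q_{m+1}e^{(0)}_mq_m^{-1}.
$$

This map has a topological meaning. Let $c_m\subset\Sigma$ be the simple closed curve that joins $\mathsf r_m$ to $\mathsf l_m$ in every polygon. Its holonomy is $q_m$. The curves $c_1,\dots,c_n$ are disjoint, and together they separate the $+$ punctures from the $-$ puncture. The generator belonging to $e_m^{(i)}$ enters the $+$ part across $c_m$ and leaves it across $c_{m+1}$. Hence $\Phi^\theta$ is the action of the product of the Dehn twists, all of the same handedness, along $c_1,\dots,c_n$.

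Call a state *ordered* if each $q_m$ has positive spectrum and every eigenvalue of $q_m$ exceeds every eigenvalue of $q_{m+1}$. The ordered states in $\mathcal P$ form an open subset $\mathcal P_{\rm ord}$ of $\mathcal P$.

**Theorem 4.4.** *There is a homeomorphism $W:\mathcal P\to\mathcal P_{\rm ord}$, with rational inverse, such that*
$$
W\circ T=\Phi\circ W .
$$
*If $W(x)=(\hat q;\hat e)$, then $\hat q_m$ has the eigenvalues $\lambda_{(m-1)p+1},\dots,\lambda_{mp}$ of $J$. As $\alpha,t\to\infty$,*
$$
q_m^{(\alpha)}\to\hat q_m,\qquad
e_m^{(t\theta+i)}=(I+o(1))\,\hat q_{m+1}^{\,t}\,\hat e_m^{(i)}\,\hat q_m^{-t}\,(I+o(1)).
$$
*In particular the algorithm converges for every $x\in\mathcal P$, with $e_m^{(\alpha)}=O\big((\lambda_{mp+1}/\lambda_{mp})^{\alpha/\theta}\big)$.*

*Proof.* In this proof, "upper", "lower" and "unit" are meant in the block sense.

*Step 1: the inverse map.* Let $y=(\hat q;\hat e)$ be an ordered state with factors $\hat L_i,\hat R$, and put $\Lambda=\operatorname{dg}\hat R$. The blocks of $\Lambda$ have disjoint spectra. So there are a unique unit upper $V$ and a unique unit lower $A_0$ with
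$$
\hat R=V\Lambda V^{-1},\qquad \hat L_0\cdots\hat L_{\theta-1}\Lambda=A_0^{-1}\Lambda A_0 .
$$
Put $A_{i+1}=A_i\hat L_i$, so that $A_\theta=\Lambda A_0\Lambda^{-1}$. Suppose that
$$
VA_i=P_iU_i^{-1},\qquad 0\le i\le\theta,
$$
with $P_i$ unit lower and $U_i$ upper. Define
$$
L_i=P_i^{-1}P_{i+1}=U_i^{-1}\hat L_iU_{i+1},\qquad R=P_\theta^{-1}\hat RP_0=U_\theta^{-1}\Lambda U_0 .
$$
Comparing the two expressions in each formula shows that these are the factors of a state $\Omega(y)$. With $u_{i,m}=U_i[m,m]$, its blocks are
$$
q_m=u_{\theta,m}^{-1}\,\hat q_m\,u_{0,m},\qquad e_m^{(i)}=u_{i,m+1}^{-1}\,\hat e_m^{(i)}\,u_{i+1,m}. \tag{4.1}
$$

The map $\Omega$ is rational. By Lemma 3.2, it preserves the boundary matrices up to conjugacy. For fixed $\hat q$ and $\hat e\to0$ we have $A_i\to I$. Hence $\Omega(y)$ is defined for small $\hat e$, and $u_{i,m}\to I$ as $\hat e\to0$.

*Step 2: the map $W$.* Let $x\in\mathcal P$. By Theorem 4.1, multiplying the ordered eigenvector matrix of $J$ on the right by a block diagonal matrix gives a unique matrix $X_0=P_0^{-1}V$ with $P_0$ unit lower and $V$ unit upper. Put
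$$
\Lambda=X_0^{-1}JX_0,\qquad X_{i+1}=L_i^{-1}X_i,\qquad P_{i+1}=P_iL_i .
$$
Then $\Lambda$ is block diagonal, $J_i=X_i\Lambda X_i^{-1}$ and $R=X_\theta\Lambda X_0^{-1}$. By Theorem 4.1 again, $X_i^{-1}=A_iU_i$ with $A_i$ unit lower and $U_i$ upper. The matrices
$$
\hat L_i=A_i^{-1}A_{i+1}=U_iL_iU_{i+1}^{-1},\qquad \hat R=V\Lambda V^{-1}=P_\theta RP_0^{-1}
$$
are the factors of an ordered state $W(x)$, which depends continuously on $x$.

The matrix $U_\theta RU_0^{-1}=A_\theta^{-1}\Lambda A_0$ is both upper and lower, so it equals $\Lambda$. Thus $A_\theta=\Lambda A_0\Lambda^{-1}$, and all the relations of Step 1 hold. This gives $\Omega(W(x))=x$, so $W$ is injective and $W(x)\in\mathcal X$. Likewise, if $y$ is ordered and $\Omega(y)\in\mathcal P$, then $W(\Omega(y))=y$, as one sees by taking $X_i=P_i^{-1}V$.

Replacing $x$ by $Tx$ replaces $X_0$ by $X_1$ and keeps $V$ and $\Lambda$. It replaces $(A_0,\dots,A_\theta)$ by $(A_1,\dots,A_\theta,\Lambda A_1\Lambda^{-1})$. Hence $WT=\Phi W$.

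For ordered $y$, the $\hat e$-blocks of $\Phi^\alpha y$ tend to zero. The asymptotic formulas now follow from (4.1) and $T^\alpha x=\Omega(\Phi^\alpha W(x))$.

*Step 3: the image.* Let $y\in\mathcal X$ be ordered. We claim that, for all large $t$,
$$
y\in\mathcal P\iff\Omega(\Phi^{t\theta}y)\in\mathcal P. \tag{4.2}
$$
By Theorem 3.5, it suffices to join these two states by a path in $\mathcal X$.

First deform $\hat L_i$ to $\Lambda^s\hat L_i\Lambda^{-s}$ for $0\le s\le t$. This conjugates $S^+$ by $\Lambda^s$ and fixes $S^-$. It joins $y$ to $z=\Phi^{t\theta}y$ within $\mathcal X$.

Next let $\sigma_\varepsilon$ multiply all $e$-blocks by $\varepsilon>0$. This only rescales the boundary matrices. For large $t$, the state
$$
\sigma_\varepsilon^{-1}\Omega(\sigma_\varepsilon z)
$$
is defined for all $0<\varepsilon\le1$ and lies in $\mathcal X$. By (4.1), it tends to $z$ as $\varepsilon\to0$. This joins $z$ to $\Omega(z)$ and proves (4.2).

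If $y=W(x)$, then $\Omega(\Phi^{t\theta}y)=T^{t\theta}x\in\mathcal P$, so $y\in\mathcal P_{\rm ord}$. Conversely, let $y\in\mathcal P_{\rm ord}$. By (4.2) and Theorem 4.1, the state $x=T^{-t\theta}\Omega(\Phi^{t\theta}y)$ lies in $\mathcal P$, and $W(x)=y$. ∎

The same map linearizes shifted steps and the continuous flows, which become twist flows in the sense of Goldman [6].

**Proposition 4.5.** *Let $x\in\mathcal P$ have factors $M_0,\dots,M_\theta$, and let $f$ be positive on the spectrum of $J$. Then $f(J_i)=K_iH_i$ with $K_i$ block unit lower triangular and $H_i$ block upper triangular. The matrices*
$$
K_i^{-1}M_iK_{i+1}=H_iM_iH_{i+1}^{-1}
$$
*are the factors of a state in $\mathcal P$. Under $W$, this transformation fixes $\hat q$ and sends $\hat e_m^{(i)}$ to $f(\hat q_{m+1})\,\hat e_m^{(i)}f(\hat q_m)^{-1}$.*

*Proof.* Let $g$ be a real polynomial equal to $\log f$ on the spectrum, and use $e^{sg}$ in place of $f$. On the maximal interval $[0,s_*)$ where the factorizations exist, the two expressions define a state $x(s)$. It lies in $\mathcal X$ by Lemma 3.2, and hence in $\mathcal P$.

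Let $\Delta(s)$ be the leading principal minor of order $mp$ of $e^{sg(J_i)}$, and write $J_i(s)=K_i^{-1}J_iK_i$. Differentiating the factorization gives
$$
g(J_i(s))=K_i^{-1}\dot K_i+\dot H_iH_i^{-1}.
$$
So $(\log\Delta)'$ is the trace of the leading submatrix of order $mp$ of $g(J_i(s))$. The corresponding trace for $J_i(s)^k$ is gauge invariant. Computed in a positive network chain, it lies between $0$ and $\operatorname{tr}J^k$. Thus $(\log\Delta)'$ is bounded, no minor vanishes at $s_*$, and $s_*=\infty$.

Finally, the transformation replaces $X_i$ by $K_i^{-1}X_i$. This keeps $V$ and $\Lambda$, and replaces $A_i$ by $f(\Lambda)A_if(\Lambda)^{-1}$. ∎

In particular, on $\mathcal P$ every block LR step with a real shift below $\lambda_N$ is free of breakdown and preserves positivity.

## 5. Examples

**Example 5.1.** Let $n=p=\theta=2$, so that $\Sigma$ is a torus with three punctures. The network chain with all parameters equal to $1$ is gauge equivalent to the state
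$$
q_1=\begin{pmatrix}3&1\\2&1\end{pmatrix},\quad
q_2=\begin{pmatrix}-1&1\\-6&5\end{pmatrix},\quad
e^{(0)}_1=\begin{pmatrix}3&2\\7&5\end{pmatrix},\quad
e^{(1)}_1=\begin{pmatrix}1&2\\3&7\end{pmatrix}.
$$
Its boundary matrices
$$
-q_2q_1,\qquad -(e_1^{(0)})^{-1}e_1^{(1)}q_1,\qquad -e_1^{(0)}(e_1^{(1)})^{-1}q_2
$$
are unipotent, and the four blocks are the holonomies of a hyperbolic torus with three cusps. We have
$$
J=\begin{pmatrix}3&1&1&0\\2&1&0&1\\20&8&3&5\\54&22&4&17\end{pmatrix},\qquad
\det(zI-J)=z^4-24z^3+70z^2-24z+1 .
$$
The eigenvalues solve $z+z^{-1}=12\pm2\sqrt{19}$ and are approximately $20.669$, $2.942$, $0.340$ and $0.048$. The spectrum stays positive and simple, and the algorithm converges, under every deformation of the four invertible blocks that keeps the three boundary spectra real.

**Example 5.2.** Take $p=2$, $q_1=\begin{pmatrix}2&3\\1&2\end{pmatrix}$ and $e_1^{(0)}=q_1^\top$. All minors of both blocks are positive. However, $q_1+e_1^{(0)}$ is singular, so the algorithm breaks down in its first step.

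**Example 5.3.** For $p\ge2$, a direct sum of $p$ positive scalar lattices lies in $\mathcal X$. It is reducible, so by Lemma 3.4(3) it is not in $\pm\mathcal P$. By Theorem 4.3 its component contains a breakdown. Thus the positive part of the block lattice cannot be reached within $\mathcal X$ by deforming the commutative one.

## 6. Conclusions and discussions

For the finite lattice with real invertible blocks, the role of the inequalities $q,e>0$ is played by positivity of a surface group representation. This one condition excludes breakdown, implies the distinct-moduli and eigenvector hypotheses used in [21], and yields a global linearization. Among the components of $\mathcal X$, it is characterized up to sign by the absence of breakdown.

Theorem 4.3 concerns whole components. Individual states outside $\pm\mathcal P$ can behave well, as the positive definite matrices of [1] do. Also, the subtraction-free form operates on the weights. We make no claim about rounding errors in computing the weights from the blocks.

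Two questions remain open here. The formulas of Theorem 4.1 have an ultradiscrete limit, and it would be interesting to describe the resulting box-ball dynamics in terms of laminations on $\Sigma$. It is also natural to ask whether Theorem 4.3 has an analogue for periodic lattices, where the construction of [11] is available.

## Appendix A. Totally nonnegative matrices

A real matrix is *totally nonnegative* (TN) if all its minors are nonnegative. Let $\operatorname{var}(v)$ be the number of sign changes of a vector $v$ after its zero entries are deleted. The following facts are classical; see [17].

**(A1)** Nonnegative bidiagonal matrices are TN. So are products, transposes and submatrices of TN matrices. An invertible TN matrix $M$ has positive spectrum, and $\Gamma M^{-1}\Gamma$ is TN, where $\Gamma=\operatorname{diag}(1,-1,1,\dots)$.

**(A2)** (Schoenberg) If $M$ is TN, not necessarily square, then $\operatorname{var}(Mv)\le\operatorname{var}(v)$.

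**(A3)** (Gantmacher–Krein) Let $M$ be invertible and TN, with positive first sub- and superdiagonal. Then some power of $M$ has only positive minors, and the eigenvalues of $M$ are positive and simple. If $X$ is the eigenvector matrix in decreasing order of the eigenvalues, then all leading principal minors of $X$ and $X^{-1}$ are nonzero. Indeed, up to scale they are entries of the right and left Perron vectors of the exterior powers of $M$.
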